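# Tight Communication Bounds for the Objective–Feasibility Trade-off in Decentralized Multi-Block Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty parameter of the alternating direction method of multipliers (ADMM) trades objective error against constraint violation. We determine how much of this trade-off is unavoidable when nodes know only their own data and the problem size, and communicate only through shared constraints. We consider linearly constrained convex programs with $N$ blocks, each with a domain of diameter at most one and a 1-Lipschitz objective. Some Lagrange multiplier has norm at most $\Lambda\sqrt N$, where $\Lambda=\infty$ is allowed. The goal is objective error $\delta N$ and constraint violation $\epsilon\sqrt N$, with $\epsilon\le 1/80$, on networks of every size. Put $\kappa=\min\{1,\Lambda\epsilon\}/\delta$.

For constraint matrices of spectral norm at most one, the optimal number of communication rounds is $\Theta((1+\sqrt\kappa)/\epsilon)$. Thus the trade-off of Yu's communication efficient ADMM cannot be improved on this class, even with unlimited message length and local computation. The hard instances are linear programs on networks of very large degree. If the matrix of *block norms* has spectral norm at most one, the optimal number of rounds falls to $\Theta(\log(2+\kappa)/\epsilon)$. It is attained by a stochastic ADMM in which each constraint doubles its own penalty.

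## 1 Introduction

Let $N$ nodes share the stochastic convex program

$$\min_{\mathbf x_i\in\mathcal X_i}\ f(\mathbf x)=\sum_{i=1}^N f_i(\mathbf x_i)\quad\text{s.t.}\quad \sum_{i=1}^N\mathbf A_{ei}\mathbf x_i=\mathbf b_e,\quad e=1,\dots,m.\tag{1}$$

Node $i$ owns the block $\mathbf x_i$ and can sample subgradients of $f_i$. Each constraint $e$, which may be vector valued, is called a *row*. Together the rows read $\mathbf A\mathbf x=\mathbf b$. In a decentralized implementation, two nodes can talk only if they occur in a common row. Consensus optimization and network flow are standard examples.

Yu [1] gives a parallel multi-block ADMM for (1) whose number of communication rounds is the square root of its number of stochastic gradient steps. Communication sliding [2] achieves a similar saving. Remarks 3 and 5 of [1] stress two features of the bounds: they contain no spectral gap of the network, and the penalty $\rho$ moves error between the objective and the constraints. For blocks of unit diameter and $\|\mathbf A\|\le1$, Theorem 3 of [1] gives, after $T$ rounds with exact local minimization,

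$$\frac{f(\bar{\mathbf x})-f^*}{N}\le\frac{\rho}{2T},\qquad \frac{\|\mathbf A\bar{\mathbf x}-\mathbf b\|}{\sqrt N}\le\frac1T\Big(1+\frac{2\Lambda}{\rho}\Big),\tag{2}$$

where $\Lambda\sqrt N$ bounds the norm of a multiplier. To make these two quantities at most $\delta$ and $\epsilon$, the bound asks for order $1/\epsilon+\sqrt{\Lambda/(\epsilon\delta)}$ rounds. The second term matters even when $\delta=\epsilon$, since $\Lambda$ can be of order $N$ for consensus on a line. This paper asks whether that term comes from ADMM or from decentralization itself.

Lower bounds for affinely constrained and distributed optimization are proved in [3, 4, 5, 6]. Their multi-round bounds restrict the operations an algorithm may use, and the network bounds in [5, 6] are stated through spectral gaps or condition numbers. They do not determine the trade-off in (2).

Kuhn, Moscibroda and Wattenhofer [7] allow arbitrary messages and prove locality lower bounds for multiplicative approximation of covering and packing problems; see [8] for a simpler proof. Our main construction uses their cluster trees. We add edge signs that cancel in the spectral norm and conceal a long flow. Our second lower bound uses familiar ingredients: comparing a tree with a graph of large girth [9], subdividing edges to gain a factor $1/\epsilon$ [10], and flows from the boundary of a nonamenable graph [11].

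On the algorithmic side, the closest works are Sherman's area convexity method [12] and its refinement [13]. They solve normalized box-simplex games at rate $O(\log m/T)$ with a proximal term weighted by the absolute values of the matrix. Those methods treat bilinear problems and normalize over all rows, and their rate depends on $m$.

**Our Contributions:** For $\epsilon\le1/80$, in the local model and under the normalization of Section 2, we prove the following matching bounds. They are worst-case over all network sizes, and $\kappa=\min\{1,\Lambda\epsilon\}/\delta$.

| Matrix with spectral norm at most one | Optimal number of rounds | Case $\delta=\epsilon$, $\Lambda=\infty$ |
|---|---|---|
| $\mathbf A$ (Theorem 1) | $\Theta((1+\sqrt\kappa)/\epsilon)$ | $\Theta(\epsilon^{-3/2})$ |
| Block norms of $\mathbf A$ (Theorem 2) | $\Theta(\log(2+\kappa)/\epsilon)$ | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |

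The main result is the lower bound in the first line. The upper bound in that line is essentially the analysis of [1]. The second line improves the dependence on $\kappa$ exponentially, on a class that contains the consensus examples of [1] up to constant scaling. Both lower bounds hold for linear programs and for randomized algorithms with arbitrary messages.

**Notations:** We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathcal X=\prod_i\mathcal X_i$, and $f^*$ for the optimal value. The residual of row $e$ is $\mathbf r_e(\mathbf x)=\sum_i\mathbf A_{ei}\mathbf x_i-\mathbf b_e$. The $m\times N$ matrix $|\mathbf A|$ has entries $\|\mathbf A_{ei}\|$ and row sums $\omega_e=\sum_i\|\mathbf A_{ei}\|$.

## 2 Formulation and New Algorithm

Fix $\Lambda\in(0,\infty]$.

**Assumption 1.** *Program (1) is feasible. Each $\mathcal X_i$ is compact and convex with diameter at most one. Each $f_i$ is convex and 1-Lipschitz on $\mathcal X_i$, and has unbiased stochastic subgradients with second moment at most one. If $\Lambda<\infty$, there is $\boldsymbol\lambda^*$ with $\|\boldsymbol\lambda^*\|\le\Lambda\sqrt N$ such that $f(\mathbf x)+\langle\boldsymbol\lambda^*,\mathbf A\mathbf x-\mathbf b\rangle\ge f^*$ on $\mathcal X$.*

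Among the programs of all sizes satisfying Assumption 1, let $\mathcal C_{\rm spec}$ contain those with $\|\mathbf A\|\le1$, and let $\mathcal C_{\rm abs}$ contain those with $\|\,|\mathbf A|\,\|\le1$. Then $\mathcal C_{\rm abs}\subseteq\mathcal C_{\rm spec}$. A random point $\mathbf x\in\mathcal X$ is an *$(\epsilon,\delta)$-solution* if

$$\mathbb E f(\mathbf x)\le f^*+\delta N,\qquad \mathbb E\|\mathbf A\mathbf x-\mathbf b\|\le\epsilon\sqrt N .$$

As in [1], the objective guarantee is one-sided. Throughout, $c=\min\{1,\Lambda\epsilon\}$ and $\kappa=c/\delta$.

The *network* is the bipartite graph that joins node $i$ to row $e$ when $\mathbf A_{ei}\ne\mathbf 0$. It need not be connected. Every node and row knows its index, its own data and its incident blocks $\mathbf A_{ei}$. It also knows $N,m,\epsilon,\delta,\Lambda$ and a shared random seed, but no other global information.

In one *round*, nodes send arbitrary messages to their rows, and the rows reply. Local computation is unlimited. The *view* of a node is the ball of radius $2T+1$ around it, with all the data in that ball. After $T$ rounds, a node's output depends only on its view, the indices in the view, and the shared information. In the lower bounds, nodes may know their functions exactly.

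---

**Algorithm 1** Two-Layer ADMM with Row Penalties

1. **Input:** $T$, $\delta$, and a rule, either *fixed* or *doubling*. Set $\rho=\delta T/2$ and $K=\lceil16/(\delta^2T)\rceil$. Ignore zero rows.
2. Each node sends an arbitrary $\mathbf y_i^{(0)}\in\mathcal X_i$ to its rows. Each row sets $\rho_e=\rho$ and $\mathbf s_e=\mathbf 0$.
3. **For** $t=1,\dots,T$:
   - Row $e$ sends $\rho_e$, $\omega_e$ and $\boldsymbol\lambda_e=\rho_e(\mathbf s_e+\mathbf r_e(\mathbf y^{(t-1)}))$ to its nodes.
   - Node $i$ sets $\nu_i=\rho$ under the fixed rule, and $\nu_i=\rho+\sum_e\rho_e\omega_e\|\mathbf A_{ei}\|$ under the doubling rule. It defines
   $$\psi_i(\mathbf z)=\sum_e\langle\boldsymbol\lambda_e,\mathbf A_{ei}\mathbf z\rangle+\frac{\nu_i}2\|\mathbf z-\mathbf y_i^{(t-1)}\|^2$$
   and sends $(\mathbf x_i^{(t)},\mathbf y_i^{(t)})=\text{INNER}(f_i,\psi_i,\mathcal X_i,K)$ to its rows.
   - Row $e$ sets $\mathbf s_e\leftarrow\mathbf s_e+\mathbf r_e(\mathbf x^{(t)})$. Under the doubling rule, if now $\|\mathbf s_e\|\ge2\omega_e$, it sets $\rho_e\leftarrow2\rho_e$ and $\mathbf s_e\leftarrow\mathbf 0$.
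4. **Output:** $\bar{\mathbf x}=\frac1T\sum_{t=1}^T\mathbf x^{(t)}$.

---

**Algorithm 2** INNER$(f,\psi,\mathcal Z,K)$

1. Put $S_j=j(j+1)/2$.
2. **For** $j=1,\dots,K$: let $\mathbf z_j$ minimize $\sum_{l<j}l\langle\mathbf G_l,\mathbf z\rangle+S_j\psi(\mathbf z)$ over $\mathcal Z$, and sample a subgradient $\mathbf G_j$ of $f$ at $\mathbf z_j$.
3. **Output:** $\mathbf x=\frac1{S_K}\sum_j j\mathbf z_j$, and the minimizer $\mathbf y$ of $\sum_{l\le K}l\langle\mathbf G_l,\mathbf z\rangle+S_K\psi(\mathbf z)$ over $\mathcal Z$.

---

The final messages do not affect the output, so Algorithm 1 uses $T$ rounds. Each node draws at most $T+16/\delta^2$ samples, and every minimization in Algorithm 2 is a Euclidean projection.

- The fixed rule is the outer iteration of [1] with $\nu=\rho$.
- Under the doubling rule, a row whose accumulated residual becomes large raises its penalty and discards its multiplier. Raising penalties one constraint at a time goes back to Powell [14], and the weights $\nu_i$ are a diagonal preconditioner in the style of [15]. The key to our analysis is that the discarded multiplier pays for the increase in the proximal weights.

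### 2.1 Basic Facts of Algorithm 2

Algorithm 2 is regularized dual averaging [16] with linear weights as in [17]. It satisfies the "push-back" inequality on which [1] relies, with an error that does not depend on the size of $\boldsymbol\lambda_e$.

**Lemma 1.** *Let $f$ and $\mathcal Z$ satisfy the conditions on $f_i$ and $\mathcal X_i$ in Assumption 1, and let $\psi$ be a $\nu$-strongly convex quadratic. For every fixed $\mathbf u\in\mathcal Z$,*

$$\mathbb E\Big[f(\mathbf x)+\psi(\mathbf x)+\frac\nu2\|\mathbf y-\mathbf u\|^2\Big]\le f(\mathbf u)+\psi(\mathbf u)+\frac2{\nu(K+1)}.$$

*Proof.* See Supplement 6.1. □

## 3 Communication Complexity Analysis

In this section $0<\epsilon\le1/80$, $\delta>0$ and $\Lambda\in(0,\infty]$.

### 3.1 Bounded spectral norm

**Theorem 1.** *The optimal number of rounds on $\mathcal C_{\rm spec}$ is $\Theta((1+\sqrt\kappa)/\epsilon)$. More precisely:*

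1. *If $T>\sqrt{2+4\kappa}/\epsilon$, Algorithm 1 with the fixed rule returns an $(\epsilon,\delta)$-solution of every program in $\mathcal C_{\rm spec}$.*
2. *Every $T$-round algorithm with this guarantee satisfies*
$$T\ge\frac1{5\epsilon}\qquad\text{and}\qquad(720\,\epsilon T)^2\ge\frac\kappa6-4 .$$
*This holds even if the guarantee is required only for linear programs with scalar blocks $\mathcal X_i=[0,1]$.*

*Proof.* See Supplements 6.2 and 6.6. □

**Remark 1.** For $\Lambda\le1/\epsilon$ the optimal order is $1/\epsilon+\sqrt{\Lambda/(\epsilon\delta)}$, which is exactly what (2) gives. At $\delta=\epsilon$ and $1\le\Lambda\le1/\epsilon$ it is $\sqrt\Lambda/\epsilon$. So the multiplier cannot be removed from the $O(1/\epsilon)$ communication bound of [1] by any algorithm in this model.

### 3.2 Bounded matrix of block norms

**Theorem 2.** *The optimal number of rounds on $\mathcal C_{\rm abs}$ is $\Theta(\log(2+\kappa)/\epsilon)$. More precisely:*

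1. *If $T>3\log_2(8+8\kappa)/\epsilon$, Algorithm 1 with the doubling rule returns an $(\epsilon,\delta)$-solution of every program in $\mathcal C_{\rm abs}$.*
2. *Every $T$-round algorithm with this guarantee satisfies*
$$T\ge\frac1{5\epsilon}\qquad\text{and}\qquad T\ge\frac{\log_2(\kappa/72)}{240\,\epsilon}.$$
*This holds even for linear programs with scalar blocks $[0,1]$, at most seven variables per row, and at most two rows per variable.*

*Proof.* See Supplements 6.2 and 6.6. □

**Remark 2.** The condition $\|\,|\mathbf A|\,\|\le1$ holds for $\mathbf A=(\mathbf I-\mathbf W)/2$ with any doubly stochastic $\mathbf W$. It also holds for the line constraints $(\mathbf x_i-\mathbf x_{i+1})/2=\mathbf 0$.

If $\|\mathbf A\|\le1$ and the network has a known degree bound $d$, then $\|\,|\mathbf A|\,\|\le d$. Dividing the constraints by $d$ leaves $\kappa$ unchanged and gives $O(d\log(2+\kappa)/\epsilon)$ rounds. Hence Theorem 1 needs degrees that grow with $\kappa$.

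### 3.3 One global sum

Both lower bounds rely on the absence of global aggregation. With exact local minimization, a single network-wide sum removes the dependence on $\kappa$ from the round count.

**Proposition 1.** *Let $\delta\le1$, and suppose nodes can minimize $f_i+\psi_i$ exactly. Then $\lceil2/\epsilon\rceil+1$ rounds, followed by one network-wide sum of vectors of length $1+\lceil\log_2(1/\delta)\rceil$, yield a $(2\epsilon,\delta)$-solution of every program in $\mathcal C_{\rm spec}$.*

*Proof.* See Supplement 6.7. □

## 4 Hard Instances

### 4.1 Supply Programs

Put $\xi=10\epsilon\le1/8$. A *supply program* is a linear program

$$\min\ c\sum_e z_e\quad\text{s.t.}\quad \xi z_e+(\mathbf H\mathbf x)_e=\xi\ \text{ for all }e,\qquad z_e,x_v\in[0,1].\tag{3}$$

Each scalar variable is a block, so $\mathbf A=[\xi\mathbf I,\mathbf H]$. A row meets its demand $\xi$ by paying for its private variable $z_e$ or by using the free variables $x_v$, which we call *routers*. The point $\mathbf z=\mathbf 1$, $\mathbf x=\mathbf 0$ is feasible.

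**Lemma 2.** *Suppose the rows of (3) are partitioned into clusters, and the routers into types, so that each cluster–type block of $\mathbf H$ has constant row sums and constant column sums. Suppose each type has a nonzero column sum in at most two clusters, and that these sums are negatives of each other when there are two. Then (3) satisfies Assumption 1.*

**Lemma 3.** *Let $\mathcal C$ be $\mathcal C_{\rm spec}$ or $\mathcal C_{\rm abs}$. Let $P,Q\in\mathcal C$ be supply programs with $N_P,N_Q$ variables, and let $S_P,S_Q$ be sets of their rows. Assume:*

1. *The isomorphism type of the view of $z_e$ has the same distribution for uniform $e\in S_P$ as for uniform $e\in S_Q$.*
2. *$P$ has optimal value zero and $|S_P|\ge\theta N_P$, where $\theta>0$.*
3. *$|S_Q|\ge N_Q/5$, and in $Q$ every choice of router values satisfies $\sum_{e\in S_Q}(\mathbf H\mathbf x)_e\le\xi|S_Q|/4$.*

*If a $T$-round algorithm returns an $(\epsilon,\delta)$-solution of every program in $\mathcal C$, then $\kappa\le2/\theta$.*

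*Proof of Lemmas 2 and 3.* See Supplement 6.3. □

The rows in $S_Q$ must pay, and the rows in $S_P$ cannot tell that they need not. For Theorem 1 we need $\theta$ of order $(\epsilon T)^{-2}$.

### 4.2 Signed Cluster Trees

For $T\ge1$, set

$$k=12T,\qquad L=2T+1,\qquad R=\lceil(6k\xi)^2\rceil+3,\qquad\beta=kR .$$

Note that $R\ge4$. We will choose a large multiple $\Delta$ of $k\beta^L$, and then a large integer $n$.

**Clusters.** A *word* is a string $w$ of length $|w|\le L$ over $\{0,\dots,k-1\}$ in which no letter equals its predecessor plus one. The words form a tree rooted at the empty word $\varnothing$. The link from $w$ to its child $wi$ has *port* $i$ at $w$ and port $i+1$ at $wi$. Thus a word of length less than $L$ has each of the ports $0,\dots,k-1$ exactly once. It also has port $k$ if its last letter is $k-1$.

Give $w$ a cluster of $n_w=nk\beta^{L-|w|}$ vertices. This is the cluster tree pattern of [7].

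**Roles.** In $P$, clusters of even length consist of routers and clusters of odd length consist of rows. In $Q$ the roles are reversed. Every router cluster $w$ is divided equally into $k$ types $(w,j)$, $0\le j<k$.

**Signed edges.** Define

$$h(j,i)=\mathbb 1[i=j]-\mathbb 1[i=j+1]\quad(0\le i<k),\qquad h(j,k)=0 .$$

Consider a link with port $i$ at a router cluster $w$ and port $i'$ at a row cluster $w'$. Then $n_w/n_{w'}=\beta^{i'-i}$. For each $j$ and each sign $\sigma=\pm1$, join $(w,j)$ to $w'$ by a biregular multigraph of edges of sign $\sigma$. Its degrees are

$$\Delta\big(\beta^i+\sigma h(j,i)\big)\ \text{ at each router},\qquad \frac\Delta k\big(\beta^{i'}+\sigma\beta^{i'-i}h(j,i)\big)\ \text{ at each row}.\tag{4}$$

Let $H_{ev}$ be $k\xi/(2\Delta R)$ times the sum of the signs of the edges between $e$ and $v$. By (4), the block of $\mathbf H$ indexed by $w'$ and $(w,j)$ has

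$$\text{column sums }\ \frac{k\xi}R\,h(j,i),\qquad\text{row sums }\ \frac\xi R\,\beta^{i'-i}h(j,i).\tag{5}$$

Most edges therefore cancel in aggregate. What remains is that type $j$ carries supply from port $j+1$ to port $j$, while type $k-1$ is a source. In $P$, this chain feeds all $k$ children of the root, which contain a fraction of order $1/R$ of the variables. In $Q$, the root consists of rows and has no parent to feed it. The cancelling edges hide this difference.

**Lemma 4.** *There is a $\Delta$ such that, for all large $n$, the multigraphs of both $P$ and $Q$ can be chosen with the following properties. We have $\|\mathbf H\|\le3/4$, and all but at most $\sqrt n$ vertices have a ball of radius $2T$ that is a tree. Parallel edges count as cycles.*

*Proof.* See Supplement 6.4. □

For $0\le t\le2T$, let $I_t=\{t,t+1,\dots,k-1-2t\}$. Then $|I_{2T}|=k/2$.

**Lemma 5.** *Let $e$ be a row of $P$ whose word is a single letter in $I_{2T}$, and let $e'$ be a row in the root cluster of $Q$. If their balls of radius $2T$ in the multigraphs are trees, then $z_e$ and $z_{e'}$ have isomorphic views.*

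*Proof.* See Supplement 6.5. □

### 4.3 Subdivided Cubic Graphs

A graph of maximum degree three defines a supply program as follows. Every vertex other than a leaf has a row. Every edge has two routers, one for each direction. A router has coefficient $1/4$ in the row of its head and $-1/4$ in the row of its tail, when those rows exist. The row sums of $|\mathbf A|$ are at most $2$ and its column sums are at most $1/2$. By Lemma 2 with singleton clusters and types, the program lies in $\mathcal C_{\rm abs}$.

Let $\ell$ be the largest odd integer not exceeding $1/(8\xi)$, so that $\ell\ge1/(240\epsilon)$. Put $d=\lceil T/\ell\rceil+1$. For $P$, take the ball of radius $d$ in the infinite cubic tree. For $Q$, take a finite cubic graph of girth greater than $2d+1$; cubic graphs of arbitrarily large girth exist [18]. In both graphs, replace each edge by a path of $\ell$ edges.

## 5 Conclusions

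In the local model, under Assumption 1 and a spectral norm bound alone, the trade-off of a fixed ADMM penalty is optimal up to constants. Under a bound on the matrix of block norms, row-wise doubling replaces $\sqrt\kappa$ by $\log\kappa$, and this is again optimal. The signed cluster trees have degrees at least exponential in $T$, and the exact dependence on the degree between the two regimes remains open.

## 6 Supplement

### 6.1 Proof of Lemma 1

Let $M_j(\mathbf z)=\sum_{l\le j}l(\langle\mathbf G_l,\mathbf z\rangle+\psi(\mathbf z))$, with $M_0=0$. The point $\mathbf z_j$ minimizes the $S_j\nu$-strongly convex function $M_{j-1}+j\psi$. Hence, for $\mathbf z\in\mathcal Z$,

$$\begin{aligned}M_j(\mathbf z)&\ge M_{j-1}(\mathbf z_j)+j\psi(\mathbf z_j)+j\langle\mathbf G_j,\mathbf z\rangle+\frac{S_j\nu}2\|\mathbf z-\mathbf z_j\|^2\\&\ge\min_{\mathcal Z}M_{j-1}+j\big(\psi(\mathbf z_j)+\langle\mathbf G_j,\mathbf z_j\rangle\big)-\frac{\|\mathbf G_j\|^2}\nu .\end{aligned}$$

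The second line uses Young's inequality and $j^2\le2S_j$. Minimize over $\mathbf z$ and sum over $j$. Since $M_K(\mathbf u)\ge\min M_K+\frac{S_K\nu}2\|\mathbf y-\mathbf u\|^2$, we get

$$\sum_j j\big(\langle\mathbf G_j,\mathbf z_j-\mathbf u\rangle+\psi(\mathbf z_j)-\psi(\mathbf u)\big)+\frac{S_K\nu}2\|\mathbf y-\mathbf u\|^2\le\frac1\nu\sum_j\|\mathbf G_j\|^2 .$$

Take expectations and use $\mathbb E\langle\mathbf G_j,\mathbf z_j-\mathbf u\rangle\ge\mathbb Ef(\mathbf z_j)-f(\mathbf u)$. Dividing by $S_K$ and applying Jensen's inequality proves the lemma. □

### 6.2 Proof of the Upper Bounds in Theorems 1 and 2

Let $\rho_e^{(t)},\mathbf s_e^{(t)},\boldsymbol\lambda_e^{(t)},\nu_i^{(t)}$ be the values used to form $\psi_i$ in iteration $t$. Define

$$\Gamma=\sum_{t=1}^T\sum_e\rho_e^{(t)}\big(\|\mathbf s_e^{(t)}+\mathbf r_e(\mathbf x^{(t)})\|^2-\|\mathbf s_e^{(t)}\|^2\big).$$

**Lemma 6.** *Under the fixed rule on $\mathcal C_{\rm spec}$, and under the doubling rule on $\mathcal C_{\rm abs}$,*

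$$T\big(\mathbb Ef(\bar{\mathbf x})-f^*\big)+\frac12\mathbb E\Gamma\le\frac12\mathbb E\sum_i\nu_i^{(T)}+\frac{\rho N}2 .\tag{6}$$

*Proof.* We follow [1], with weights that depend on the row and the node. For every vector $\mathbf d$,

$$\sum_e\rho_e^{(t)}\Big\|\sum_i\mathbf A_{ei}\mathbf d_i\Big\|^2\le\sum_i\nu_i^{(t)}\|\mathbf d_i\|^2.\tag{7}$$

For the fixed rule this is $\|\mathbf A\|\le1$. For the doubling rule it follows from the Cauchy–Schwarz bound $\|\sum_i\mathbf A_{ei}\mathbf d_i\|^2\le\omega_e\sum_i\|\mathbf A_{ei}\|\|\mathbf d_i\|^2$.

Fix an optimal $\mathbf x^*$ and put $a_i^{(t)}=\|\mathbf y_i^{(t)}-\mathbf x_i^*\|^2\in[0,1]$. Apply Lemma 1 conditionally on the past, with $\mathbf u=\mathbf x_i^*$. Its error is at most $2/(\rho K)\le\rho/(2T)$. Summing over $i$ and using $\mathbf A\mathbf x^*=\mathbf b$ gives

$$\begin{aligned}&\mathbb E\Big[f(\mathbf x^{(t)})-f^*+\sum_e\langle\boldsymbol\lambda_e^{(t)},\mathbf r_e(\mathbf x^{(t)})\rangle+\sum_i\frac{\nu_i^{(t)}}2\|\mathbf x_i^{(t)}-\mathbf y_i^{(t-1)}\|^2\Big]\\&\qquad\le\mathbb E\sum_i\frac{\nu_i^{(t)}}2\big(a_i^{(t-1)}-a_i^{(t)}\big)+\frac{\rho N}{2T}.\end{aligned}$$

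For any vectors $\mathbf s,\mathbf r,\mathbf r'$,

$$2\langle\mathbf s+\mathbf r',\mathbf r\rangle=\|\mathbf s+\mathbf r\|^2-\|\mathbf s\|^2+\|\mathbf r'\|^2-\|\mathbf r-\mathbf r'\|^2 .$$

Use this with $\mathbf s=\mathbf s_e^{(t)}$, $\mathbf r=\mathbf r_e(\mathbf x^{(t)})$ and $\mathbf r'=\mathbf r_e(\mathbf y^{(t-1)})$. Drop $\|\mathbf r'\|^2$, and absorb the last term by (7) with $\mathbf d=\mathbf x^{(t)}-\mathbf y^{(t-1)}$.

Now sum over $t$. Since $\nu_i^{(t)}$ is nondecreasing, summation by parts, as in [19], gives $\sum_t\nu_i^{(t)}(a_i^{(t-1)}-a_i^{(t)})\le\nu_i^{(T)}$ on every sample path. Jensen's inequality yields (6). □

Let $V=(\mathbb E\|\mathbf A\bar{\mathbf x}-\mathbf b\|^2/N)^{1/2}$. For the constraint guarantee it suffices to show $V\le\epsilon$. If $V>\epsilon$, the Lipschitz and multiplier conditions of Assumption 1 give

$$T\big(f^*-\mathbb Ef(\bar{\mathbf x})\big)\le TN\min\{1,\Lambda V\}\le\frac{TNcV}\epsilon=\frac{2\rho N\kappa V}\epsilon.\tag{8}$$

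**Fixed rule.** The sum defining $\Gamma$ telescopes to $\rho T^2\|\mathbf A\bar{\mathbf x}-\mathbf b\|^2$. So (6) reads

$$T\big(\mathbb Ef(\bar{\mathbf x})-f^*\big)+\tfrac12\rho NT^2V^2\le\rho N .$$

The objective error is thus at most $\delta N/2$. If $V>\epsilon$, then (8) gives

$$T^2V^2\le2+4\kappa V/\epsilon\le(2+4\kappa)V^2/\epsilon^2,$$

which contradicts the choice of $T$.

**Doubling rule.** Let $D_e$ be the number of doublings of row $e$, and put

$$Z=\frac1N\sum_e\omega_e^2(2^{D_e}-1).$$

Note that $\sum_e\omega_e^2=\|\,|\mathbf A|\mathbf 1\|^2\le N$. The resets of row $e$ divide time into phases, and its terms in $\Gamma$ telescope within each phase. A completed phase with penalty $2^j\rho$ contributes at least $4\cdot2^j\rho\omega_e^2$. An unfinished phase contributes a nonnegative amount. Therefore

$$\Gamma\ge4\rho NZ,\qquad\sum_i\nu_i^{(T)}\le\rho N+\rho\sum_e2^{D_e}\omega_e^2\le\rho N(2+Z).$$

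Substituting into (6),

$$T\big(\mathbb Ef(\bar{\mathbf x})-f^*\big)+\tfrac32\rho N\,\mathbb EZ\le\tfrac32\rho N.\tag{9}$$

The objective error is thus at most $3\delta N/4$.

Feasibility and the diameter bound give $\|\mathbf r_e(\mathbf x)\|\le\omega_e$ on $\mathcal X$. The residuals in any one phase therefore sum to a vector of norm at most $3\omega_e$, so $T\|\mathbf r_e(\bar{\mathbf x})\|\le3\omega_e(D_e+1)$.

The function $\chi(y)=(\log_2(4+4y))^2$ is positive and concave on $[0,\infty)$, and $(D_e+1)^2\le\chi(2^{D_e}-1)$. Apply Jensen's inequality with weights $\omega_e^2/N$, placing any remaining weight at $y=0$. This gives $T^2V^2\le9\chi(\mathbb EZ)$.

If $V>\epsilon$, then (8) and (9) give $\mathbb EZ\le1+2\kappa V/\epsilon$. By Bernoulli's inequality,

$$TV\le3\log_2(8+8\kappa V/\epsilon)\le3(V/\epsilon)\log_2(8+8\kappa).$$

This contradicts the choice of $T$. □

### 6.3 Proofs of Lemmas 2 and 3

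**Proof of Lemma 2.** Only the multiplier condition needs proof. Let $g_{CU}$ be the common column sum for cluster $C$ and type $U$. At a multiplier equal to $-\pi_C$ on each cluster $C$, the dual function of (3) is

$$q(\boldsymbol\pi)=\sum_C|C|\min\{\xi\pi_C,c\}-\sum_U|U|\max\Big\{0,\sum_Cg_{CU}\pi_C\Big\}.$$

This is also the dual function of a smaller linear program, obtained by making $\mathbf z$ constant on clusters, making $\mathbf x$ constant on types, and summing the rows of each cluster. The smaller program is feasible. Its feasible points are feasible for (3), because the row sums are constant. By linear programming duality, $q$ attains a maximum that is at least $f^*$.

Clip every $\pi_C$ to $[0,c/\xi]$. No term of the first sum decreases. Each nonzero term of the second sum is a positive multiple of $\max\{0,\pi-\pi'\}$, where each of $\pi,\pi'$ is a coordinate of $\boldsymbol\pi$ or zero. Such a term does not increase, since clipping is monotone, 1-Lipschitz and fixes zero.

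So there is a multiplier with all entries at most $c/\xi\le\Lambda$ in absolute value. There are at most $N$ rows, so its norm is at most $\Lambda\sqrt N$. □

**Proof of Lemma 3.** Replace $P$ by $N_Q$ disjoint copies and $Q$ by $N_P$ disjoint copies. Then append zero rows to make the numbers of rows equal. The programs remain in $\mathcal C$, the three conditions are preserved, and both programs now have the same $N$ and $m$.

Assign the node indices and the row indices uniformly at random. By condition 1, the indexed view of $z_e$ has the same law for a uniform row of $S_P$ as for a uniform row of $S_Q$. The expected output $z_e$ therefore has a common value $\zeta$.

In $Q$, the Cauchy–Schwarz inequality and condition 3 give

$$\epsilon\sqrt N\ge\frac1{\sqrt{|S_Q|}}\,\mathbb E\sum_{e\in S_Q}\big(\xi-\xi z_e-(\mathbf H\mathbf x)_e\big)\ge\xi\sqrt{|S_Q|}\Big(\frac34-\zeta\Big).$$

Hence $\zeta\ge3/4-\sqrt5/10>1/2$. In $P$, all costs are nonnegative and $f^*=0$. So $\delta N\ge c\zeta|S_P|\ge c\theta N/2$, which is the claim. □

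### 6.4 Proof of Lemma 4

We use the following published fact. Let $M\ge1$ be fixed, and let $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_M$ be independent uniform $n\times n$ permutation matrices. With probability tending to one as $n\to\infty$,

$$\Big\|\sum_{l=1}^M\boldsymbol\Pi_l-\frac Mn\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le2\sqrt M.\tag{10}$$

The case $M=1$ is trivial. For $M\ge2$, by [20] this norm converges in probability to the norm of the sum of $M$ free group generators in the regular representation. That norm is $2\sqrt{M-1}$ by [21].

Divide every row cluster and every router type into cells of $n$ vertices. Consider a link as in (4). Between each cell of $(w,j)$ and each cell of $w'$, place

$$M=\frac{\Delta(\beta^i+\sigma h(j,i))}{k\beta^{L-|w'|}}$$

independent uniform perfect matchings of sign $\sigma$. This number is a nonnegative integer, and the resulting degrees are exactly (4).

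**The mean.** The matrix $\mathbb E\mathbf H$ is constant on each cluster–type block. By (5), its norm equals that of the matrix, indexed by row clusters and router types, with entries

$$\frac{k\xi}R\,h(j,i)\sqrt{\frac{n_w}{kn_{w'}}}$$

on links and zero elsewhere. Put $\gamma=k\xi/\sqrt R\le1/6$. A nonzero entry has absolute value $\gamma$ if $w'$ is a child of $w$, and $\gamma/\beta$ if $w'$ is the parent of $w$.

Each column has at most two nonzero entries. Each row has at most two from its parent cluster and at most two from each of its at most $k$ children. The absolute column sums are therefore at most $2\gamma$, and the absolute row sums are at most $2\gamma(1+k/\beta)\le4\gamma$. Hence $\|\mathbb E\mathbf H\|\le\sqrt8\,\gamma\le1/2$.

**The fluctuation.** The number $J$ of triples (cell, cell, sign) does not depend on $\Delta$ or $n$, and every $M$ is at most $2\Delta\beta^k$. By (10) and the triangle inequality, with probability tending to one,

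$$\|\mathbf H-\mathbb E\mathbf H\|\le J\cdot\frac{k\xi}{2\Delta R}\cdot2\sqrt{2\Delta\beta^k}.$$

Fix $\Delta$ so large that the right side is at most $1/4$ for both $P$ and $Q$.

**Short cycles.** The degrees are now bounded independently of $n$. Exploring a ball of radius $2T$ reveals a bounded number of matching edges. Each of them leads to an already visited vertex with probability $O(1/n)$. So the expected number of vertices whose ball is not a tree is $O(1)$. By Markov's inequality, this number is at most $\sqrt n$ with probability tending to one. □

### 6.5 Proof of Lemma 5

Let $[w]_t$ be what remains of $w$ after deleting its longest prefix with all letters in $I_t$. Define the *$t$-label* of a vertex in cluster $w$ as follows.

- A row has label $(\text{row},[w]_t)$.
- A router of type $(w,j)$ has label $(\text{router},[w]_t,j)$, except that $j$ is replaced by $*$ when $[w]_t=\varnothing$ and $j\in I_t$.

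Since $I_{t+1}\subseteq I_t$, the $(t+1)$-label determines the $t$-label. The *$t$-profile* of a vertex lists, for each sign and each $t$-label, its number of edges of that sign to vertices with that label.

**Claim.** *For $t<2T$, any two vertices of $P$ or $Q$ with words shorter than $L$ and equal $(t+1)$-labels have equal $t$-profiles.*

*Case 1: $[w]_{t+1}=y$ is nonempty.* Write $w=uy$, where all letters of $u$ lie in $I_{t+1}$. The label records the role, the word $y$ and, for a router, the index $j$. These determine the ports at both ends of each link of $w$, and hence all the degrees (4).

The neighboring words have the form $uy'$, where $y'$ is $y$ with a letter appended or with its last letter removed. Since $[uy']_t=[y']_t$, the profile does not depend on $u$.

*Case 2: $[w]_{t+1}=\varnothing$.* We first show that the profile equals that of a root vertex with the same role and, for a router, the same $j$. Root routers exist in $P$, and root rows exist in $Q$.

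Suppose $w\ne\varnothing$, and let $p$ be the port leading to its parent. Then $p-1\in I_{t+1}$, so

$$\{p-2,\ p-1,\ p,\ p+1\}\subseteq I_t.\tag{11}$$

In particular, $w$ has exactly the ports $0,\dots,k-1$. Each port $i\ne p$ leads to the child $wi$, and $[wi]_t=[i]_t$. It therefore contributes the same counts as port $i$ of the root.

Port $p$ leads to the parent at $w$ and to a child at the root. Both destinations have empty reduced word $[\,\cdot\,]_t$. There are two subcases.

- *The vertex is a router.* The first formula in (4) is the same for both destinations.
- *The vertex is a row.* The port $q$ at the far end is $p-1$ for $w$ and $p+1$ for the root. In either case $h(j,q)$ is $1$ at $j=q$, is $-1$ at $j=q-1$, and is zero otherwise. By (11), both of these types carry the label $*$, so their corrections in the second formula of (4) cancel. For each sign, port $p$ thus has $|I_t|\Delta\beta^p/k$ edges to the label $*$ and $\Delta\beta^p/k$ edges to each label $j\notin I_t$. These counts do not depend on $q$.

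It remains to show that all root routers with $j\in I_{t+1}$ have the same profile. For such $j$, the only nonzero values of $h(j,\cdot)$ are $1$ and $-1$, at ports $j,j+1\in I_t$. Both ports lead to rows with label $(\text{row},\varnothing)$, so the corrections cancel again. This proves the claim.

The rows $e$ and $e'$ have the same $2T$-label. We match their balls level by level, preserving edge signs, so that matched vertices at depth $s$ have equal $(2T-s)$-labels.

Take a matched pair at depth $s<2T$. Their words have length at most $2T<L$, so by the claim they have equal $(2T-s-1)$-profiles. If $s>0$, their predecessors in the balls have equal $(2T-s-1)$-labels and are attached by edges of equal sign. After we remove these two edges, the counts still agree. We can therefore match the remaining neighbors by sign and label. Both balls are trees, so this yields an isomorphism preserving roles and signs.

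There are no parallel edges in these balls. Roles and signs thus determine all coefficients, demands, costs and pendant private variables, and the views of $z_e$ and $z_{e'}$ are isomorphic. □

### 6.6 Proof of the Lower Bounds in Theorems 1 and 2

**The term $1/\epsilon$.** Take $N=T+2$, $f=0$ and $\mathcal X_i=[0,1]$. The rows are $x_1/2=\tau/2$, where $\tau\in\{0,1\}$, and $(x_{i+1}-x_i)/2=0$ for $i<N$. Both programs lie in $\mathcal C_{\rm abs}$, with multiplier zero.

The view of node $N$ does not contain $\tau$. So $\mathbb E|x_N-\tau|\ge1/2$ for one value of $\tau$. The residuals sum to $(x_N-\tau)/2$, which gives $\epsilon\sqrt N\ge1/(4\sqrt N)$. Hence $T\ge1/(4\epsilon)-2\ge1/(5\epsilon)$. In particular, $T\ge1$.

**Theorem 1.** Take $P$ and $Q$ from Section 4.2 and Lemma 4. By (5), Lemma 2 applies. Also $\|\mathbf A\|\le\xi+3/4\le1$, so both programs lie in $\mathcal C_{\rm spec}$. Let $S_P$ and $S_Q$ be the rows described in Lemma 5 whose balls are trees. Condition 1 of Lemma 3 holds by Lemma 5.

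Each vertex of the multigraph accounts for one variable, and the clusters of length $s$ have total size at most $n_\varnothing R^{-s}$. Hence $N_P,N_Q\le\frac43n_\varnothing$. For large $n$,

$$|S_P|\ge\frac k2\cdot\frac{n_\varnothing}\beta-\sqrt n\ge\frac{N_P}{3R},\qquad|S_Q|\ge n_\varnothing-\sqrt n\ge\frac{N_Q}5 .$$

To see that $P$ has optimal value zero, give each router of type $(w,j)$ the value

$$x_{w,j}=\frac1k\,\#\{i\le j:\ \text{port }i\text{ of }w\text{ leads to a child}\}\in[0,1].$$

Then $\sum_jh(j,i)x_{w,j}$ equals $1/k$ at every child port $i$ and zero at the parent port. By (5), a row receives $(\xi/R)\beta/k=\xi$ from its parent cluster and zero from each child cluster. Every row cluster of $P$ has a parent, so $\mathbf z=\mathbf 0$ is feasible. This proves condition 2 with $\theta=1/(3R)$.

In $Q$, each of the $k$ children of the root contains at most one type with a positive column sum into the root. That type has $n_\varnothing/(k\beta)$ routers. By (5), for all router values,

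$$\sum_{e\in\text{root}}(\mathbf H\mathbf x)_e\le k\cdot\frac{n_\varnothing}{k\beta}\cdot\frac{k\xi}R=\frac{\xi n_\varnothing}{R^2}\le\frac{\xi n_\varnothing}{16}.$$

Removing the at most $\sqrt n$ root rows outside $S_Q$ changes this sum by at most $n^{1/4}\|\mathbf H\mathbf x\|\le n^{1/4}\sqrt{N_Q}=O(n^{3/4})$. So condition 3 holds for large $n$.

Lemma 3 now gives $\kappa\le6R\le6\big((720\epsilon T)^2+4\big)$, as required.

**Theorem 2.** Take $P$ and $Q$ from Section 4.3. The *star* of a degree-three vertex is the set of vertices within distance $(\ell-1)/2$ of it. Let $S_P$ be the star of the center of the tree, and let $S_Q$ contain all rows of $Q$.

Since $\ell$ is odd, the stars partition $S_Q$. Views from a star involve only vertices within distance $T+(\ell-1)/2<d\ell$ of its center. By the girth bound, every star of $Q$ has the same multiset of views as $S_P$. This is condition 1. In $Q$ we have $N_Q\le4|S_Q|$, and every column of $\mathbf H$ sums to zero. This is condition 3.

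In $P$, send flow from the leaves toward the center so that every row retains $4\xi$ units. Let each degree-three vertex draw equally from its outer paths. Each path at the center delivers $4\xi/3$. If a path delivers $\varphi$ at its inner end, each of the next two paths must deliver $(\varphi+4\xi\ell)/2$. By induction, $\varphi\le4\xi\ell$ on every path, so no edge carries more than $8\xi\ell\le1$. Thus $\mathbf z=\mathbf 0$ is feasible.

Finally, $|S_P|\ge\ell$ and $N_P\le9\cdot2^d\ell$. Condition 2 therefore holds with $\theta=2^{-d}/9$. Lemma 3 gives $\kappa\le18\cdot2^d\le72\cdot2^{T/\ell}$, and $\ell\ge1/(240\epsilon)$ completes the proof. □

### 6.7 Proof of Proposition 1

Let $T=\lceil2/\epsilon\rceil$. Use the fixed rule, with $\mathbf x_i^{(t)}=\mathbf y_i^{(t)}$ equal to the exact minimizer of $f_i+\psi_i$. The inequality of Lemma 1 then holds with no error. So (6) holds for every $\rho>0$ without its last term.

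Run the penalties $\rho_j=2^j\delta T$, for $0\le j\le\lceil\log_2(1/\delta)\rceil$, in parallel. Let $\bar{\mathbf x}_j$ be the outputs, and put $F_j=(f(\bar{\mathbf x}_j)-f^*)/N$ and $V_j=\|\mathbf A\bar{\mathbf x}_j-\mathbf b\|/\sqrt N$. Then

$$-1\le F_j\le\frac{\rho_j}{2T}(1-T^2V_j^2).$$

The largest penalty is at least $T$, so its run has $V_j\le\sqrt3/T\le\epsilon$. One more round and one global sum reveal all $V_j$ to every node. Let $j$ be the first index with $V_j\le\epsilon$.

If $j=0$, output $\bar{\mathbf x}_0$, which has $F_0\le\delta/2$. Otherwise, output $\alpha\bar{\mathbf x}_{j-1}+(1-\alpha)\bar{\mathbf x}_j$ with $\alpha=\epsilon/V_{j-1}<1$. Its normalized violation is at most $2\epsilon$. By convexity, its normalized objective error is at most

$$\alpha\frac{\rho_j}{4T}(1-T^2V_{j-1}^2)+(1-\alpha)\frac{\rho_j}{2T}\le\frac{\rho_j}{4T}(2-T^2\epsilon^2)\le0 .\qquad\square$$
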